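\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,bm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\PT}{\mathcal{P}_T}
\newcommand{\bY}{\overline{\mathbf{Y}}}
\newcommand{\bS}{\overline{\mathbf{S}}}
\newcommand{\bV}{\overline{\mathbf{V}}}
\newcommand{\bv}{\bar{\mathbf{v}}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\title{Sharp Recoverability of Group Sparse Signals from Densely Corrupted Measurements via Robust Group Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix with $L$ columns of length $n$ and $k$ nonzero rows is measured $m$ times per column, and some measurements carry arbitrarily large errors. Wei, Ling and Han showed that the robust group lasso (RGL) recovers the matrix when $k\lesssim m/\log^2n$ and $O(m)$ of the $mL$ measurements are corrupted. We determine the full trade-off between sparsity and corruption. If the normalized rows of the signal spread their energy evenly over $L\ge\log n$ columns, then RGL recovers $k\asymp m/\log n$ rows with a constant fraction of errors in every column. The errors may have arbitrary fixed signs if that fraction is below one half, and the fraction may approach one if their signs are random. For general signals we give a condition that is sufficient and, in the worst case over isotropic ensembles with $m\le n^{1-\gamma}$, necessary up to a constant, however the regularization parameter is chosen. For $L=1$ it shows that the second logarithm in a theorem of Li cannot be removed.
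\end{abstract}

\section{Introduction}

Let $\mb Y=[\mb y_1,\cdots,\mb y_L]\in\mathcal R^{n\times L}$ have few nonzero rows, and suppose that we observe
\begin{equation}\label{model}
\mb M=[\mb A_{(1)}\mb y_1,\cdots,\mb A_{(L)}\mb y_L]+\mb S.
\end{equation}
The matrices $\mb A_{(i)}\in\mathcal R^{m\times n}$ are known. The error matrix $\mb S\in\mathcal R^{m\times L}$ is unknown, and its nonzero entries may have any size. The robust group lasso (RGL) estimates both unknowns by
\begin{equation}\label{rgl}
\min_{\mb Y,\mb S}\ \|\mb Y\|_{2,1}+\lambda\|\mb S\|_1\quad\text{subject to \eqref{model}},
\end{equation}
where $\|\mb Y\|_{2,1}$ is the sum of the Euclidean norms of the rows and $\|\mb S\|_1$ is the sum of the absolute entries. We ask how many nonzero rows and how many errors this program can handle at the same time.

\subsection{From Robust Lasso to Robust Group Lasso}

For $L=1$, program \eqref{rgl} is the robust lasso. Gaussian sensing is treated in \cite{wright,li,foygel}, and guarantees based on restricted isometries are given in \cite{adcock,zhang}. We work with bounded random sensing vectors, as in \cite{plan,kueng}. For isotropic vectors with incoherence $\mu$, Li \cite{li} proved that $k\lesssim m/(\mu\log^2n)$ nonzero entries are recovered despite $O(m/\mu)$ errors, if signal and errors have random signs. Li asked whether the random signs and the second logarithm can be dropped. Nguyen and Tran \cite{nguyen} proved a related result for subsampled orthogonal matrices, with a constant fraction of errors and $m\gtrsim\mu^2k\log^2n$.

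For $L>1$ and no gross errors, the group penalty \cite{yuan} is known to benefit from additional columns under suitable signal models \cite{eldar,heckel,obozinski}. The guarantee for \eqref{rgl} in the bounded, anisotropic model is due to Wei, Ling and Han \cite{wei}, and we know of no later improvement in that model. Let $k_\Omega$ be the total number of errors, $k_{\max}$ the largest number in one column, and $\kappa$ a condition number. Their Theorem 1 takes $\lambda=1/\sqrt{\log n}$, assumes random signs in both $\mb Y$ and $\mb S$, and requires
\begin{equation}\label{old}
kL\le n,\qquad k\lesssim\frac{m}{\mu\kappa\log^2n},\qquad k_\Omega\lesssim\frac m\mu,\qquad k_{\max}\lesssim\frac m\kappa.
\end{equation}
Here all $L$ columns share the error budget of a single column, so the admissible fraction of errors is $O(1/(\mu L))$. The admissible sparsity does not improve with $L$.

\subsection{Contribution and Paper Organization}

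We replace \eqref{old} by one inequality and prove a converse. For evenly spread signals and $L\ge\log n$, the inequality gains a factor $\log n$ in $k$ and a factor $\mu L$ in $k_\Omega$ simultaneously. It needs neither $kL\le n$ nor random error signs.

Section \ref{sec:main} states the guarantee (Theorem \ref{thm:main}), a refinement for many columns (Theorem \ref{thm:many}) and the converse (Theorem \ref{thm:conv}), and then collects the concentration bounds. Section \ref{sec:cert} describes dual certificates. Section \ref{sec:build} constructs one and derives Theorem \ref{thm:main}. Section \ref{sec:end} concludes. The remaining proofs are in the appendices.

\subsection{Notations}

A prime denotes transposition. The columns, rows and entries of $\mb U$ are $\mb u_i$, $\mb u^r$ and $u_{ri}$. We write $\|\mb U\|_{2,\infty}$ for the largest Euclidean norm of a row, $\|\mb U\|_\infty$ for the largest absolute entry, and $\|\mb U\|$ for the spectral norm. Standard basis vectors are $\mb e_r$.

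The true matrices are $\bY$ and $\bS$. The row support of $\bY$ is $T$, and $k=|T|\ge1$. The projection $\PT$ sets the rows outside $T$ to zero, and we identify $\mathcal R^T$ with its range. The supports of $\bS$ and $\bar{\mb s}_i$ are $\Omega$ and $\Omega_i$, so $k_\Omega=|\Omega|$ and $k_{\max}=\max_i|\Omega_i|$. The matrix $\bV$ is obtained by scaling each nonzero row of $\bY$ to unit length. We call
\[
\nu=\max_{i}\|\bv_i\|_2^2
\]
the \emph{imbalance} of the signal. Since $\sum_i\|\bv_i\|_2^2=k$, we have $k/L\le\nu\le k$. A similar quantity governs support recovery in \cite{obozinski}. Logarithms are natural, and $C$ is an absolute constant that may change from line to line.

\section{Main Result of Exact Recovery}\label{sec:main}

\subsection{Assumptions and Main Result}

The first two assumptions restate the sensing model of \cite{wei}.

\begin{assumption}\label{as:rows}
The $j$-th row of $\mb A_{(i)}$ is $\mb a_{ij}'/\sqrt m$. The $mL$ vectors $\mb a_{ij}$ are independent, and $\mb a_{ij}$ has distribution $\mathcal F_i$.
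\end{assumption}

\begin{assumption}\label{as:inc}
There are $\mu,\kappa\ge1$ such that, for every $i$, a vector $\mb a\sim\mathcal F_i$ and the matrix $\bm\Sigma_{(i)}=\E[\mb a\mb a']$ satisfy
\[
\kappa^{-1}\mb I\preceq\bm\Sigma_{(i)}\preceq\kappa\mb I,\qquad \|\mb a\|_\infty\le\sqrt\mu,\qquad\|\bm\Sigma_{(i)}^{-1}\mb a\|_\infty\le\sqrt\mu .
\]
\end{assumption}

The next two replace the assumption in \cite{wei} that all signs in $\bY$ and $\bS$ are independent.

\begin{assumption}\label{as:err}
The matrix $\bS$ is fixed. For some $\epsilon\in(0,1]$, each column has at most $(1-\epsilon)m/2$ positive entries and at most $(1-\epsilon)m/2$ negative entries.
\end{assumption}

\begin{assumption}\label{as:sig}
We have $\bY=\mathbf{diag}\{\omega_1,\cdots,\omega_n\}\mb Y^\circ$, where $\mb Y^\circ$ is fixed and the $\omega_t$ are independent uniform signs, independent of the sensing matrices.
\end{assumption}

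Only one random sign per row is required. A signal with independent entrywise signs is covered: multiplying its rows by fresh signs preserves its law, and we may then condition on the original signs.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0\ge1$ with the following property. Let $\delta\in(0,1)$, $\ell=\log(10mnL/\delta)$ and $h=\min\{k,\ell\}$. Suppose that Assumptions \ref{as:rows}--\ref{as:sig} hold, that
\begin{equation}\label{cond1}
\epsilon^2m\ge C_0\,\mu\kappa k\ell,
\end{equation}
and that
\begin{equation}\label{cond2}
\frac{C_0\,\mu\nu h}{\epsilon^2m}\le\lambda^2\le\frac{m}{C_0N},\qquad N\triangleq\kappa(k_\Omega+k_{\max}\ell)+\frac{\mu k\ell^2}{h}.
\end{equation}
Then $(\bY,\bS)$ is the unique solution of \eqref{rgl} with probability at least $1-\delta$. Condition \eqref{cond1} holds, and the range \eqref{cond2} is nonempty, whenever
\begin{equation}\label{region}
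\boxed{\ \epsilon^2m\ \ge\ 2C_0^2\,\mu\kappa\left(k\ell+\nu h\,\frac{k_\Omega+k_{\max}\ell}{m}\right).\ }
\end{equation}
For a deterministic signal $\bY$, the same statements hold with $h=k$, provided that also $\epsilon m\ge C_0\mu\kappa k^2$.
\end{theorem}

One value of $\lambda$ serves all sparsity and corruption levels.

\begin{corollary}\label{cor:dense}
Under Assumptions \ref{as:rows}--\ref{as:sig}, take $\lambda^2=1/(2C_0\kappa(L+\ell))$. Recovery is exact with probability at least $1-\delta$ if
\[
\epsilon^2m\ge2C_0^2\mu\kappa\big(k\ell+\nu h(L+\ell)\big).
\]
In particular, if $L\ge\ell$ and $\nu h\le6k\ell/L$, then $\epsilon^2m\ge C\mu\kappa k\ell$ suffices.
\end{corollary}

\begin{IEEEproof}
Since $k_\Omega\le mL$, $k_{\max}\le m$ and $\mu k\ell\le m$, we have $N\le2\kappa m(L+\ell)$. This gives the upper bound in \eqref{cond2}. The lower bound and \eqref{cond1} follow from the hypothesis.
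\end{IEEEproof}

With many columns, the dimension $n$ can be taken out of the logarithm.

\begin{theorem}\label{thm:many}
Suppose that the entries of $\bY$ have fixed magnitudes and independent uniform signs, independent of the sensing matrices. Then the random-sign part of Theorem \ref{thm:main} also holds with $\ell=\log(20m^2L/\delta)$, provided that in addition
\begin{equation}\label{cond3}
16\mu m\lambda^2\log(2n/\delta)\le1.
\end{equation}
\end{theorem}

The converse applies to every error pattern, and it allows $\lambda$ to be tuned with knowledge of the truth.

\begin{theorem}\label{thm:conv}
For each $\gamma\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $m\le n^{1-\gamma}$, $L\le n$ and $1\le\kappa\le\mu$. Let $k\in[2,n/2]$ be a power of two, and let $\nu\in[k/L,k]$. Let $\bS$ be any matrix satisfying Assumption \ref{as:err}, with $\epsilon$ as large as possible, and put
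\[
k_*=k_\Omega+k_{\max}\min\{k_{\max},\log n\},\qquad\Delta=\frac{\mu k}{\kappa\epsilon^2m}.
\]
There exist a distribution $\mathcal F_1=\cdots=\mathcal F_L$ satisfying Assumption \ref{as:inc}, and a matrix $\mb Y^\circ$ with $k$ nonzero rows and imbalance $\nu$, such that the following holds. Let $\pi$ be the probability, under Assumptions \ref{as:rows} and \ref{as:sig}, that $(\bY,\bS)$ solves \eqref{rgl} for at least one $\lambda\ge0$.
\begin{enumerate}[i)]
\item If $\epsilon^2m\le c(\mu/\kappa)k\log n$, then $\pi\le1-n^{-1/2}$.
\item If $\epsilon^2m^2\le c\mu\kappa\nu k_*\min\{k,\log n\}$, then $\pi\le1-n^{-1/2}$.
\item If $\epsilon^2m^2\le c\mu\kappa\nu k_*\log k$, then $\pi\le64k^{-1/2}+\Delta$.
\item If $\epsilon^2m^2\le c\mu\kappa\nu k_*k$, then for some fixed choice of the row signs the corresponding probability is at most $n^{-1}+\Delta$.
\end{enumerate}
\end{theorem}

\subsection{Interpretations of the Theorems and Relations to Previous Works}

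\emph{Comparison with \cite{wei}.} Take $m,L\le n$ and $\delta=1/n$, so that $\ell\asymp\log n$. If $k_{\max}\le m/4$, as in \cite{wei}, then Assumption \ref{as:err} holds with $\epsilon=1/2$ for all error signs. The table lists admissible orders of magnitude. Its second line contains the region \eqref{old}, up to numerical constants and the choice of $\lambda$.

\begin{center}
\begin{tabular}{l|l|c|c|c}
 & signal magnitudes & $k$ & $k_{\max}$ & $k_\Omega$\\ \hline
\cite{wei} & any & $m/(\mu\kappa\log^2n)$ & $m/\kappa$ & $m/\mu$\\
Theorem \ref{thm:main} & any & $m/(\mu\kappa\log^2n)$ & $m$ & $m\log n$\\
Theorem \ref{thm:main} & any & $m/(\mu\kappa\log n)$ & $m/\log n$ & $m$\\
Theorem \ref{thm:main} & $\nu\lesssim k/L$, $L\ge\log n$ & $m/(\mu\kappa\log n)$ & $m$ & $mL$
\end{tabular}
\end{center}

The sparsity in the last line is of the order guaranteed in \cite{plan,kueng} for one vector with no errors at all.

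\emph{Typical signals.} The hypothesis $\nu h\le6k\ell/L$ of Corollary \ref{cor:dense} holds if the entries within each row have equal magnitudes. It also holds with high probability if the nonzero rows are independent Gaussian vectors with arbitrary row scalings. Indeed, Jensen's inequality gives $\E e^{L\bar v_{ti}^2/4}\le\E e^{g^2/4}=\sqrt2$ for a standard normal $g$. Hence $\nu\le(2k+4\ell)/L$ except with probability $Le^{-\ell}$.

\emph{Dense errors.} Any error pattern with $k_{\max}\le(1-\epsilon)m/2$ satisfies Assumption \ref{as:err}. If the error signs are independent and uniform, then $k_{\max}\le(1-2\epsilon)m$ is enough, except with probability $2Le^{-\ell}$. This follows from \eqref{cond1} and Hoeffding's inequality.

\emph{Many columns.} The parameter in Corollary \ref{cor:dense} satisfies \eqref{cond3} once $L\ge8\mu m\log(2n/\delta)$. Fix $\mu,\kappa,\epsilon,\delta$ and take $L\asymp m\log n$. For evenly spread signals, Theorem \ref{thm:many} then needs only $m=O(k\log(k\log n))$ measurements per column, still with a constant fraction of errors.

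\emph{Sharpness.} Let $\kappa=1$ and $\delta=1/n$. In the range of Theorem \ref{thm:conv}, parts i) and ii) show that \eqref{region} is necessary up to a constant depending on $\gamma$. This holds jointly in $k,\nu,k_\Omega,k_{\max},\mu,\epsilon$ and $\log n$. For $k_{\max}\ge\log n$ it is immediate. For $k_{\max}<\log n$ we have $\mu\nu hk_{\max}\ell\le(\mu k\ell)^2$, so part i) accounts for the term missing from $k_*$. If $\kappa\le\mu$ and $k_{\max}\ge\log n$, then the second term of \eqref{region} is sharp in $\kappa$ as well.

Suppose, for example, that $\mu,\kappa,\epsilon$ are constants and that a fixed positive fraction of every column is corrupted. For $k$ a power of $n$, the threshold is
\[
m\asymp\nu\,(L+\log n)\log n .
\]
By part iii), RGL fails with probability tending to one when $m$ is below a small multiple of this value and $m/k\to\infty$. For $\nu=k/L$ the threshold is $k\log n\,(1+L^{-1}\log n)$, so the second logarithm disappears exactly when $L\gtrsim\log n$. For $\nu=k$ it grows linearly in $L$, so some condition on the imbalance is unavoidable.

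\emph{One column.} For $L=1$, condition \eqref{region} gives the trade-off of \cite[Theorem 2]{nguyen} in the model of \cite{li}, with $\mu$ in place of $\mu^2$. It also removes the restriction to $O(m/\mu)$ errors in \cite{li}. The converse answers the two questions of Li recalled above, for the program \eqref{rgl}. The second logarithm is necessary by part iii). The error signs may be fixed, but by part iv) fixed signal signs can require $m\gtrsim k^2$. Su \cite{su} observed an obstruction for fixed signs and $\lambda\le1$, using the Dirac comb. Our converse is a worst-case statement, and particular ensembles may do better.

\emph{Method.} The proofs in \cite{li,wei} run the golfing scheme of Gross \cite{gross} for about $\log n$ rounds. We run one round and finish with an exact linear solve on fresh rows. Such solves are standard for signals with random signs \cite{romberg}, and the anisotropic form appears in \cite{ciuciu}. A golfing scheme ending in an exact solve is used in \cite{su}. In our argument, the single golfing round makes certain vectors small in every coordinate, which is what produces $\nu$ in place of $k$. We handle fixed error signs by adding fictitious errors, an idea related to the elimination argument of \cite{rpca}. No result of \cite{wei} is used.

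\subsection{Measure Concentration Inequalities}

\begin{lemma}[Matrix Bernstein {\cite[Theorem 1.6]{tropp}}]\label{lem:mat}
Let $\mb X_j$ be independent centered $q\times q$ matrices with $\|\mb X_j\|\le B$. Suppose that $\|\sum_j\E\mb X_j\mb X_j'\|$ and $\|\sum_j\E\mb X_j'\mb X_j\|$ are at most $\sigma^2$. Then, for $x>0$,
\[
\Pr\Big\{\Big\|\sum_j\mb X_j\Big\|\ge x\Big\}\le2q\exp\Big(-\frac{x^2/2}{\sigma^2+Bx/3}\Big).
\]
\end{lemma}

\begin{lemma}[Vector Bernstein]\label{lem:vec}
Let $\mb x_j$ be independent centered vectors with $\|\mb x_j\|_2\le B$. Suppose that $\sum_j\E\|\mb x_j\|_2^2\le\sigma^2$, and that $\sum_j\E(\mb z'\mb x_j)^2\le\sigma_*^2$ for all unit vectors $\mb z$. Then, for $\ell>0$, except with probability $e^{-\ell}$,
\[
\Big\|\sum_j\mb x_j\Big\|_2\le4\big(\sigma+\sigma_*\sqrt\ell+B\ell\big).
\]
One may always take $\sigma_*=\sigma$.
\end{lemma}

\begin{IEEEproof}
Let $Z$ be the norm of the sum, so that $\E Z\le\sigma$. Talagrand's inequality in the form of \cite[Theorem 1.1]{klein} gives $\Pr\{Z\ge\E Z+x\}\le\exp(-x^2/(2\sigma_*^2+4B\E Z+3Bx))$. Take $x=\sqrt{(2\sigma_*^2+4B\sigma)\ell}+3B\ell$ and use $2\sqrt{B\sigma\ell}\le\sigma+B\ell$.
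\end{IEEEproof}

\begin{lemma}\label{lem:sign}
Let $\mb x_t$, $t\in T$, be fixed vectors, let $\omega_t$ be independent uniform signs, and let $h=\min\{k,\ell\}$. Except with probability $2e^{-\ell}$,
\[
\Big\|\sum_{t\in T}\omega_t\mb x_t\Big\|_2^2\le2h\sum_{t\in T}\|\mb x_t\|_2^2 .
\]
With $h=k$, the bound holds for every choice of signs.
\end{lemma}

\begin{IEEEproof}
For $h=k$ this is the Cauchy--Schwarz inequality. For $h=\ell$ it is Hoeffding's inequality in Hilbert space \cite[Theorem 3.5]{pinelis}, which bounds the probability that the norm exceeds $x$ by $2\exp(-x^2/(2\sum_t\|\mb x_t\|_2^2))$.
\end{IEEEproof}

We now fix conventions for the proofs of Theorems \ref{thm:main} and \ref{thm:many}. The number $\ell\ge1$ is arbitrary, subject to \eqref{cond1} and \eqref{cond2}. In the deterministic case we put $\omega_t=1$ and $h=k$, and we assume $\epsilon m\ge C_0\mu\kappa k^2$. Let
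\[
\eta=C_0^{-1/2},\qquad d=\epsilon m,\qquad m_0=\lfloor d/2\rfloor,\qquad\theta=\lambda/\sqrt m .
\]
Constants $C$ do not depend on $C_0$, and we take $\eta\le1/6$ as small as needed. Then $m_0\ge d/3$ and $k\le m$, and in both cases the hypotheses give
\begin{gather}
\mu\kappa km\ell\le\eta^2d^2,\qquad\mu\kappa k\max\{\ell,h\}\le\eta^2d,\label{size}\\
\sqrt{\mu\nu h}\le\eta\theta d,\qquad\theta\sqrt N\le\eta.\label{theta}
\end{gather}
Define $\mb b_{ij}=\PT\bm\Sigma_{(i)}^{-1}\mb a_{ij}\in\mathcal R^T$. For $\mb x\in\mathcal R^n$, Assumption \ref{as:inc} gives
\begin{equation}\label{mom}
\E[\mb b_{ij}\mb a_{ij}'\mb x]=\PT\mb x,\qquad\E(\mb a_{ij}'\mb x)^2\le\kappa\|\mb x\|_2^2,\qquad\E(\mb b_{ij}'\mb x)^2\le\kappa\|\mb x\|_2^2 .
\end{equation}
All entries of $\mb a_{ij}$ and $\mb b_{ij}$ are at most $\sqrt\mu$ in absolute value.

\begin{lemma}\label{lem:batch}
Fix $i$ and a set $K$ of $m_0$ row indices. Let $\mb H=m_0^{-1}\sum_{j\in K}\mb b_{ij}(\PT\mb a_{ij})'$, viewed as a $k\times k$ matrix.
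\begin{enumerate}[i)]
\item $\|\mb H-\mb I\|\le1/2$, except with probability $2ke^{-\ell}$.
\item For fixed $\mb x\in\mathcal R^T$, $\|(\mb I-\mb H)\mb x\|_\infty\le C\eta\|\mb x\|_2/\sqrt k$, except with probability $ke^{-\ell}$.
\item For fixed $r\notin T$, $\|m_0^{-1}\sum_{j\in K}(\mb e_r'\mb a_{ij})\mb b_{ij}\|_2\le C\eta/\sqrt h$, except with probability $e^{-\ell}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:batch}.

\section{Dual Certificates}\label{sec:cert}

For $\mb W\in\mathcal R^{m\times L}$, let $\mb U\in\mathcal R^{n\times L}$ have columns $\mb u_i=\sum_jw_{ji}\mb a_{ij}$. We call $\mb W$ a \emph{certificate} if
\begin{equation}\label{cert}
w_{ji}=\theta\,\sgn(\bar s_{ji})\ \text{on }\Omega,\qquad\|\mb W\|_\infty\le\theta,\qquad\PT\mb U=\bV,\qquad\|\mb U\|_{2,\infty}\le1,
\end{equation}
where $\theta=\lambda/\sqrt m$. We need both directions of the usual duality statement. Strict inequality is required on only some of the uncorrupted entries.

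\begin{lemma}\label{lem:dual}
If $(\bY,\bS)$ solves \eqref{rgl}, then a certificate exists. Conversely, suppose that a certificate satisfies $\|\mb u^r\|_2<1$ for all $r\notin T$. Suppose also that for each $i$ there is a set $K\subseteq\Omega_i^c$ such that $|w_{ji}|<\theta$ for $j\in K$ and the vectors $\PT\mb a_{ij}$, $j\in K$, span $\mathcal R^T$. Then $(\bY,\bS)$ is the unique solution.
\end{lemma}

\begin{IEEEproof}
Eliminating $\mb S$ turns \eqref{rgl} into the unconstrained minimization of a finite convex function of $\mb Y$. The condition that zero is a subgradient at $\bY$ is exactly the existence of $\mb W$ satisfying \eqref{cert}.

For the converse, every feasible pair satisfies
\[
\sqrt m\langle\mb W,\mb M\rangle=\langle\mb U,\mb Y\rangle+\sqrt m\langle\mb W,\mb S\rangle\le\|\mb Y\|_{2,1}+\lambda\|\mb S\|_1,
\]
with equality at $(\bY,\bS)$. Equality at any other pair forces $\mb Y=\PT\mb Y$, and $s_{ji}=0$ for $j\in K$. Then $\mb a_{ij}'(\mb y_i-\bar{\mb y}_i)=0$ for $j\in K$. The spanning condition gives $\mb Y=\bY$, and hence $\mb S=\bS$.
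\end{IEEEproof}

\section{Construction of Dual Certificate}\label{sec:build}

We build each column of $\mb W$ in three steps.

\emph{Step 1: balancing the errors.} Let $p_i$ be the larger of the numbers of positive and negative entries of $\bar{\mb s}_i$. Then $p_i\le|\Omega_i|$ and $2p_i\le m-d$. Change some zeros of $\sgn(\bar{\mb s}_i)$ to the minority sign, to obtain a fixed vector $\mb c_i$ with exactly $p_i$ entries $+1$ and $p_i$ entries $-1$. Set $w_{ji}=\theta c_{ji}$ on the support of $\mb c_i$. Pairing the positive entries with the negative ones gives
\[
\bm\xi_i\triangleq\sum_jc_{ji}\mb a_{ij}=\sum_{\tau=1}^{p_i}\bm\zeta_{i\tau},
\]
where each $\bm\zeta_{i\tau}$ is a difference of two independent samples from $\mathcal F_i$. These vectors are independent and centered, even if $\mathcal F_i$ is not centered. They satisfy
\begin{equation}\label{zeta}
\E(\mb x'\bm\zeta_{i\tau})^2\le2\kappa\|\mb x\|_2^2,\qquad|\mb x'\bm\zeta_{i\tau}|\le2\sqrt\mu\|\mb x\|_1 .
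\end{equation}
At least $d$ indices lie outside the support of $\mb c_i$. Among them fix disjoint sets $K_{i1},K_{i2}$ of size $m_0$, and put
\[
\mb F_{(i)}=\frac1{m_0}\sum_{j\in K_{i1}}\mb b_{ij}(\PT\mb a_{ij})',\qquad\mb G_{(i)}=\frac1{m_0}\sum_{j\in K_{i2}}\mb b_{ij}(\PT\mb a_{ij})'.
\]
The row signs, the vectors $\bm\zeta_{i\tau}$, the first batches and the second batches are mutually independent.

\emph{Step 2: one golfing round.} For $j\in K_{i1}$, set $w_{ji}=\mb b_{ij}'\bv_i/m_0$. As in \cite{kueng}, the inverse correlation matrix is placed inside the weights. The part of $\bv_i$ that remains to be matched is
\[
\mb q_i=(\mb I-\mb F_{(i)}')\bv_i-\theta\PT\bm\xi_i .
\]

\emph{Step 3: an exact solve.} Let $\mathcal G_i$ be the event $\|\mb G_{(i)}-\mb I\|\le1/2$. On this event $\|\mb G_{(i)}^{-1}\|\le2$, and we set
\[
w_{ji}=(\mb G_{(i)}^{-1}\mb b_{ij})'\mb q_i/m_0,\qquad j\in K_{i2}.
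\]
All entries not yet specified are zero. On $\mathcal G_i$ we have
\begin{equation}\label{exact}
\PT\mb u_i=\theta\PT\bm\xi_i+\mb F_{(i)}'\bv_i+\mb G_{(i)}'(\mb G_{(i)}')^{-1}\mb q_i=\bv_i .
\end{equation}

Let $\mathcal E_i$ be the event that $\mathcal G_i$ holds and $|w_{ji}|<\theta$ for all $j\in K_{i1}\cup K_{i2}$.

\begin{lemma}\label{lem:key}
If $C_0$ is a sufficiently large absolute constant, then
\begin{enumerate}[i)]
\item $\Pr(\mathcal E_i^c)\le4mke^{-\ell}$ for every $i$;
\item $\Pr\big(\bigcap_i\mathcal G_i\cap\{\|\mb u^r\|_2>1/4\}\big)\le6kLe^{-\ell}$ for every $r\notin T$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:key}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Since $k\le\min\{m,n\}$, the events in Lemma \ref{lem:key} have total probability at most $(4mkL+6nkL)e^{-\ell}\le10mnLe^{-\ell}=\delta$. Outside them, \eqref{exact} shows that $\mb W$ is a certificate, and $\|\mb u^r\|_2\le1/4$ for $r\notin T$. Invertibility of $\mb G_{(i)}$ implies that the vectors $\PT\mb a_{ij}$, $j\in K_{i2}$, span $\mathcal R^T$. Lemma \ref{lem:dual} with $K=K_{i2}$ gives exact recovery.

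Finally, \eqref{region} implies \eqref{cond1}. The range \eqref{cond2} is nonempty if
\[
\epsilon^2m^2\ge C_0^2\mu\kappa\nu h(k_\Omega+k_{\max}\ell)+C_0^2\mu^2\nu k\ell^2 .
\]
Under \eqref{region} the first term is at most $\epsilon^2m^2/2$. So is the second, because $\nu\le k$ and $\mu k\ell\le\epsilon^2m/(2C_0^2)$.
\end{IEEEproof}

Theorems \ref{thm:many} and \ref{thm:conv} are proved in Appendices \ref{app:many} and \ref{app:conv}.

\section{Conclusion}\label{sec:end}

For bounded isotropic ensembles, inequality \eqref{region} describes the worst-case recovery region of the robust group lasso up to constants. With logarithmically many columns and an evenly spread signal, a constant fraction of gross errors costs only a constant factor in measurements. With one column it costs a logarithm, and with an uneven signal it can cost more. We have not determined whether the factor $\kappa$ in the first term of \eqref{region} is needed for every $\nu$. The guarantees concern a fixed error pattern and independent sensing matrices, and the constants are not optimized.

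\appendices

\section{Proof of Lemma \ref{lem:batch}}\label{app:batch}

Write $\mb a=\mb a_{ij}$ and $\mb b=\mb b_{ij}$. By \eqref{size}, $\mu\kappa k\max\{\ell,h\}\le3\eta^2m_0$.

i) The matrix $\mb X=\mb b(\PT\mb a)'-\mb I$ is centered, and $\|\mb X\|\le2\mu k$. By \eqref{mom},
\[
\E\mb X\mb X'=\E[\|\PT\mb a\|_2^2\,\mb b\mb b']-\mb I\preceq\mu\kappa k\mb I,
\]
and the same bound holds for $\E\mb X'\mb X$. Lemma \ref{lem:mat} bounds the failure probability by $2k\exp(-3m_0/(32\mu\kappa k))\le2ke^{-\ell}$, since $\eta\le1/6$.

ii) Coordinate $t$ of $(\mb H-\mb I)\mb x$ is an average of $m_0$ independent copies of $b_t\mb a'\mb x-x_t$. This variable is centered, has variance at most $\mu\kappa\|\mb x\|_2^2$, and is bounded by $2\mu\sqrt k\|\mb x\|_2$. By Lemma \ref{lem:vec}, except with probability $e^{-\ell}$, the coordinate has absolute value at most
\[
C\Big(\sqrt{\frac{\mu\kappa\ell}{m_0}}+\frac{\mu\sqrt k\,\ell}{m_0}\Big)\|\mb x\|_2\le\frac{C\eta}{\sqrt k}\|\mb x\|_2 .
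\]
Take a union bound over $t\in T$.

iii) The vector $a_r\mb b$ is centered because $\PT\mb e_r=\mb 0$. Lemma \ref{lem:vec} applies with $\sigma^2=\mu\kappa k/m_0$, $\sigma_*^2=\mu\kappa/m_0$ and $B=\mu\sqrt k/m_0$. It gives the bound $C(\eta/\sqrt h+\eta/\sqrt k+\eta^2/\sqrt k)$, and $h\le k$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

Write $\bar v_{ti}=\omega_tv^\circ_{ti}$. The numbers $v^\circ_{ti}$ are fixed, with $\sum_i(v^\circ_{ti})^2=1$ for $t\in T$ and $\sum_t(v^\circ_{ti})^2\le\nu$.

\noindent\textbf{1) Bounding the entries on $K_{i1}$.} Fix $j\in K_{i1}$ and condition on $\mb b_{ij}$. Lemma \ref{lem:sign} gives $|\mb b_{ij}'\bv_i|\le\sqrt{2\mu\nu h}$, except with probability $2e^{-\ell}$. By \eqref{theta}, $|w_{ji}|\le C\eta\theta$.

\noindent\textbf{2) Bounding the entries on $K_{i2}$.} Condition on the second batch, and assume $\mathcal G_i$. Fix $j\in K_{i2}$. The vector $\mb x=\mb G_{(i)}^{-1}\mb b_{ij}$ is now fixed, with $\|\mb x\|_2\le2\sqrt{\mu k}$, and
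\[
m_0w_{ji}=\big((\mb I-\mb F_{(i)})\mb x\big)'\bv_i-\theta\,\mb x'\bm\xi_i .
\]
By Lemma \ref{lem:batch} ii), $\|(\mb I-\mb F_{(i)})\mb x\|_\infty\le C\eta\sqrt\mu$, except with probability $ke^{-\ell}$. Condition on the first batch as well. Lemma \ref{lem:sign} then bounds the first term by $C\eta\sqrt{\mu\nu h}\le C\eta\theta d$, except with probability $2e^{-\ell}$.

By \eqref{zeta}, $\mb x'\bm\xi_i$ is a sum of at most $m$ independent centered variables. Each has variance at most $8\mu\kappa k$ and is bounded by $4\mu k$. Lemma \ref{lem:vec} and \eqref{size} give
\[
|\mb x'\bm\xi_i|\le C\big(\sqrt{\mu\kappa km\ell}+\mu k\ell\big)\le C\eta d,
\]
except with probability $e^{-\ell}$. Hence $|w_{ji}|\le C\eta\theta$.

For small $\eta$ we have $C\eta<1$ in both bounds. Adding the probability of $\mathcal G_i^c$ from Lemma \ref{lem:batch} i), we obtain
\[
\Pr(\mathcal E_i^c)\le\big(2k+2m_0+m_0(k+3)\big)e^{-\ell}\le4mke^{-\ell}.
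\]
This proves part i).

\noindent\textbf{3) Decomposing a row outside $T$.} Fix $r\notin T$. On $\bigcap_i\mathcal G_i$, define
\[
\mb f_i=\frac1{m_0}\sum_{j\in K_{i1}}(\mb e_r'\mb a_{ij})\mb b_{ij},\qquad\mb z_i=\mb G_{(i)}^{-1}\,\frac1{m_0}\sum_{j\in K_{i2}}(\mb e_r'\mb a_{ij})\mb b_{ij}.
\]
Then $u_{ri}=\theta\mb e_r'\bm\xi_i+\mb f_i'\bv_i+\mb z_i'\mb q_i$. Thus $\mb u^r$ is the sum of three vectors in $\mathcal R^L$, with coordinates
\[
\alpha_i=\mb f_i'\bv_i,\qquad\beta_i=\big((\mb I-\mb F_{(i)})\mb z_i\big)'\bv_i,\qquad\psi_i=\theta(\mb e_r-\mb z_i)'\bm\xi_i .
\]
By Lemma \ref{lem:batch} iii), after discarding an event of probability $Le^{-\ell}$, and for small $\eta$,
\begin{equation}\label{z}
\|\mb z_i\|_2\le1/\sqrt h\qquad\text{for all }i.
\end{equation}
The $\mb z_i$ depend only on the second batches. In 5) and 6) we condition on those batches and assume \eqref{z}.

\noindent\textbf{4) Bounding $\bm\alpha$.} Condition on the row signs. Then $\bm\alpha$ is the sum of the independent centered vectors $m_0^{-1}(\mb e_r'\mb a_{ij})(\mb b_{ij}'\bv_i)\mb e_i$, over all $i$ and $j\in K_{i1}$. Since $\sum_i\|\bv_i\|_2^2=k$ and $\|\bv_i\|_1\le k$, Lemma \ref{lem:vec} applies with $\sigma^2=\sigma_*^2=\mu\kappa k/m_0$ and $B=\mu k/m_0$. By \eqref{size}, $\|\bm\alpha\|_2\le C\eta$, except with probability $e^{-\ell}$.

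\noindent\textbf{5) Bounding $\bm\beta$.} By Lemma \ref{lem:batch} ii) and \eqref{z}, except with probability $kLe^{-\ell}$,
\[
\|(\mb I-\mb F_{(i)})\mb z_i\|_\infty\le C\eta/\sqrt{kh}\qquad\text{for all }i.
\]
Condition on the first batches as well. We have $\bm\beta=\sum_{t\in T}\omega_t\mb x_t$, where coordinate $i$ of $\mb x_t$ is $v^\circ_{ti}\,\mb e_t'(\mb I-\mb F_{(i)})\mb z_i$. Since $\sum_i(v^\circ_{ti})^2=1$, each $\mb x_t$ has norm at most $C\eta/\sqrt{kh}$. Lemma \ref{lem:sign} gives $\|\bm\beta\|_2\le C\eta$, except with probability $2e^{-\ell}$.

\noindent\textbf{6) Bounding $\bm\psi$.} The vector $\bm\psi/\theta$ is the sum of the independent centered vectors $((\mb e_r-\mb z_i)'\bm\zeta_{i\tau})\mb e_i$. By \eqref{z},
\[
\|\mb e_r-\mb z_i\|_2^2\le2,\qquad\|\mb e_r-\mb z_i\|_1\le2\sqrt{k/h}.
\]
In view of \eqref{zeta} and $p_i\le|\Omega_i|$, Lemma \ref{lem:vec} applies with $\sigma^2=4\kappa k_\Omega$, $\sigma_*^2=4\kappa k_{\max}$ and $B=4\sqrt{\mu k/h}$. Except with probability $e^{-\ell}$, it gives $\|\bm\psi\|_2\le C\theta\sqrt N\le C\eta$, by \eqref{theta}.

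Altogether $\|\mb u^r\|_2\le C\eta\le1/4$ for small $\eta$. The exceptional events in 3)--6) have total probability at most $(L+kL+4)e^{-\ell}\le6kLe^{-\ell}$. This proves part ii). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:many}}\label{app:many}

We use the same $\mb W$. Lemma \ref{lem:key} holds for the present value of $\ell$, so all the $\mathcal E_i$ occur except with probability $4m^2Le^{-\ell}\le\delta/2$. We may assume $n\ge2$, since otherwise $T^c$ is empty. For $r\notin T$, let
\[
Z_r=\sum_{i=1}^Lu_{ri}^2\,1_{\mathcal E_i}.
\]
The $i$-th summand depends only on $\mb A_{(i)}$ and the signs of $\bar{\mb y}_i$, so the summands are independent. On $\mathcal E_i$ we have $|u_{ri}|\le\sqrt\mu\,m\theta$. Each summand therefore lies in $[0,B]$, where $B=\mu m\lambda^2\le1/16$ by \eqref{cond3}.

By Lemmas \ref{lem:batch} i) and \ref{lem:key} ii), $\Pr\{Z_r>1/16\}\le8kLe^{-\ell}\le1/2$. Since $\mathrm{Var}\,Z_r\le B\,\E Z_r$, Chebyshev's inequality gives
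\[
\E Z_r\le\tfrac1{16}+\sqrt{2B\,\E Z_r}\le\tfrac1{16}+B+\tfrac12\E Z_r .
\]
Hence $\E Z_r\le1/4$. Using $e^x\le1+(e-1)x$ on $[0,1]$ and \eqref{cond3},
\[
\Pr\{Z_r\ge1\}\le e^{-1/B}\,\E e^{Z_r/B}\le\exp\Big(\frac{(e-1)/4-1}{B}\Big)\le e^{-1/(2B)}\le\frac\delta{2n}.
\]
With probability at least $1-\delta$, all the $\mathcal E_i$ occur and $\|\mb u^r\|_2^2=Z_r<1$ for all $r\notin T$. Lemma \ref{lem:dual} applies as before. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

We construct an instance in which the coordinates inside $T$ force $\lambda$ to be large, while those outside $T$ force it to be small. Throughout, $n$ is large in terms of $\gamma$, and $d=\epsilon m$.

We use one elementary fact. If $1\le g\le q$ are integers and $\omega_1,\cdots,\omega_q$ are independent uniform signs, then
\begin{equation}\label{anti}
\Pr\big\{\omega_1+\cdots+\omega_q\ge\sqrt{gq}/3\big\}\ge11^{-g}.
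\end{equation}
To see this, split the signs into $g$ blocks, each of size at least $q/(2g)$. By the Paley--Zygmund inequality and symmetry, a block of size $q'$ has sum at least $\sqrt{q'}/2$ with probability at least $3/32>1/11$. If this occurs in every block, the total is at least $\sqrt{gq/8}$.

\noindent\textbf{1) The instance.} After permuting columns and, if necessary, negating both $\bY$ and $\bS$, we may assume that $\bar{\mb s}_1$ has exactly $(m-d)/2$ positive entries. Let $T=\{1,\cdots,k\}$. Let the rows of $\mb Y^\circ$ in $T$ all equal the nonnegative unit vector whose first entry is $\sqrt{\nu/k}$ and whose other entries are equal. Since $\nu\ge k/L$, the imbalance is $\nu$. Also $\bv_1=\sqrt{\nu/k}\,\bm\omega$, where $\bm\omega=(\omega_t)_{t\in T}$.

Let $\bm\phi_1,\cdots,\bm\phi_k\in\{\pm1\}^k$ be the rows of a Hadamard matrix, and let $\bm\phi_0=\mb 0$. Put $p=\kappa/(\mu k)\le1/2$. Let $\chi$ take each value in $\{1,\cdots,k\}$ with probability $p$, and the value $0$ otherwise. Let $\bm\rho$ be an independent vector of $n-k$ independent uniform signs. Take every $\mathcal F_i$ to be the law of
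\[
\mb a=\Big(\frac{\sqrt\mu}{\kappa}\,\bm\phi_\chi,\ \sqrt\kappa\,\bm\rho\Big).
\]
Its correlation matrix is diagonal, with entries $1/\kappa$ on $T$ and $\kappa$ off $T$. Since $1\le\kappa\le\mu$, Assumption \ref{as:inc} holds. We write $\chi_{ij}$ and $\bm\rho_{ij}$ for the variables that generate $\mb a_{ij}$.

If $(\bY,\bS)$ solves \eqref{rgl} for some $\lambda\ge0$, then Lemma \ref{lem:dual} provides a certificate with $\theta=\lambda/\sqrt m$. We have $\theta>0$ because $\bV\ne\mb 0$. It therefore suffices to bound the probability that a certificate exists for some $\theta>0$.

\noindent\textbf{2) A lower bound on $\theta$.} For $t\in T$, let
\[
D_t=\#\{j:\chi_{1j}=t,\ \bar s_{j1}\le0\}-\#\{j:\chi_{1j}=t,\ \bar s_{j1}>0\}.
\]
Take the inner product of the identity $\PT\mb u_1=\bv_1$ with $\bm\phi_t$. By orthogonality and \eqref{cert},
\[
\sqrt{\nu/k}\ \bm\phi_t'\bm\omega=\frac{\sqrt\mu\,k}{\kappa}\sum_{j:\chi_{1j}=t}w_{j1}\ge-\frac{\sqrt\mu\,k}{\kappa}\,\theta D_t .
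\]
Thus every certificate satisfies
\begin{equation}\label{low}
-\sqrt{\mu\nu/k}\ \bm\phi_t'\bm\omega\le\theta D_t/p\qquad\text{for all }t\in T.
\end{equation}
Moreover, $\E D_t=dp$ and $\mathrm{Var}\,D_t\le mp$. Chebyshev's inequality gives
\begin{equation}\label{cheb}
\Pr\{D_t>2dp\}\le\frac1{\epsilon^2mp}=\Delta .
\end{equation}

\noindent\textbf{3) An upper bound on $\theta$.} We claim that there is an event $\mathcal H$, depending only on the $\bm\rho_{ij}$ and of probability at least $1-1/n$, on which every certificate for every $\theta>0$ satisfies
\begin{equation}\label{up}
\kappa\theta^2k_*\le C_\gamma\triangleq2+360/\gamma .
\end{equation}
We may assume $k_{\max}\ge1$. Let $n'=n-k\ge n/2$ and $\mb R_{(i)}=[\bm\rho_{i1},\cdots,\bm\rho_{im}]\in\{\pm1\}^{n'\times m}$. The part of $\mb u_i$ outside $T$ is $\sqrt\kappa\,\mb R_{(i)}\mb w_i$.

First apply Lemma \ref{lem:mat} to the rows of $\mb R_{(i)}$, with $B=\sigma^2=m/n'$. It shows that $\mb R_{(i)}'\mb R_{(i)}\succeq(n'/2)\mb I$ for all $i$, except with probability $2mLe^{-n'/(10m)}\le1/(2n)$. In that case
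\[
n'\ge\sum_{r\notin T}\|\mb u^r\|_2^2\ge\frac{\kappa n'}2\sum_i\|\mb w_i\|_2^2\ge\frac{\kappa n'}2\,\theta^2k_\Omega,
\]
so $\kappa\theta^2k_\Omega\le2$.

Next we use a net argument of the kind familiar from random polytopes \cite{litvak}. Choose $i$ with $|\Omega_i|=k_{\max}$, and let $g=\min\{k_{\max},\lfloor(\gamma/5)\log n\rfloor\}$. Let $\mathcal N$ be the set of vectors in $[-1,1]^m$ that equal $\sgn(\bar{\mb s}_i)$ on $\Omega_i$ and whose entries are multiples of $1/(6m)$. Then $|\mathcal N|\le(13m)^m$.

Fix $\mb x\in\mathcal N$. By \eqref{anti} on $\Omega_i$ and symmetry off $\Omega_i$, each coordinate of $\mb R_{(i)}\mb x$ is at least $\sqrt{gk_{\max}}/3$ with probability at least $11^{-g}/2\ge n^{-\gamma/2}/2$. The $n'$ coordinates are independent. So every $\mb x\in\mathcal N$ has such a coordinate, except with probability
\[
(13m)^m\exp(-n^{1-\gamma/2}/4)\le1/(2n),
\]
where we used $m\le n^{1-\gamma}$. For any certificate, $\mb w_i/\theta$ is within $\ell_1$-distance $1/6$ of a point of $\mathcal N$. Therefore
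\[
1\ge\sqrt\kappa\,\|\mb R_{(i)}\mb w_i\|_\infty\ge\sqrt\kappa\,\theta\Big(\frac{\sqrt{gk_{\max}}}3-\frac16\Big)\ge\frac{\theta\sqrt{\kappa gk_{\max}}}6 .
\]
Since $g\ge(\gamma/10)\min\{k_{\max},\log n\}$, the two bounds together prove \eqref{up}.

Combining \eqref{low} and \eqref{up} gives the implication that we use below. If $\mathcal H$ holds and a certificate exists, then for all $t\in T$ and $H>0$,
\begin{equation}\label{both}
-\bm\phi_t'\bm\omega\ge\sqrt{kH}\ \text{ and }\ D_t\le2dp\quad\Longrightarrow\quad\mu\kappa\nu k_*H\le4C_\gamma d^2 .
\end{equation}
Fix $c<1/(720C_\gamma)$. Note that $\bm\omega$, the family $(\chi_{ij})$ and the event $\mathcal H$ are independent.

\noindent\textbf{4) Part i).} We show that $\pi\le1-n^{-1/2}$ whenever $\epsilon^2mp\le(\log n)/32$. This covers part i), since $c<1/32$.

The variable $D_1$ is a signed sum of independent Bernoulli$(p)$ indicators. Let $P$ be their joint law. Let $Q$ be the law under which the $(m+d)/2$ indicators with $\bar s_{j1}\le0$ have parameter $p'=p(1-\epsilon)/(1+\epsilon)$ instead. Under $Q$, the integer variable $D_1$ has mean zero. Let $v$ be its variance.

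If $v\le1/2$, then $Q\{D_1=0\}\ge1/2$. Otherwise $\E_QD_1^4\le3v^2+v\le5v^2$, and H\"older's inequality gives $\E_Q|D_1|\ge\sqrt{v/5}$. Since $\frac12\E_Q|D_1|\le\sqrt{v\,Q\{D_1<0\}}$, we get $Q\{D_1\le0\}\ge1/20$ in both cases. Also,
\[
\E_P\Big(\frac{dQ}{dP}\Big)^2\le\Big(1+\frac{(p-p')^2}{p(1-p)}\Big)^m\le e^{8\epsilon^2mp}\le n^{1/4}.
\]
By the Cauchy--Schwarz inequality, $P\{D_1\le0\}\ge n^{-1/4}/400$. Independently, \eqref{anti} shows that $\bm\phi_1'\bm\omega<0$ with probability at least $1/11$. These two events together contradict \eqref{low}. Hence $1-\pi\ge n^{-1/4}/4400\ge n^{-1/2}$.

\noindent\textbf{5) Part ii).} By 4), we may assume $\epsilon^2mp>(\log n)/32$, so that $\Delta\le1/2$. Let $g'=\min\{k,\lfloor(\log n)/10\rfloor\}$ and $H=g'/9\ge\min\{k,\log n\}/180$. By \eqref{anti}, $-\bm\phi_1'\bm\omega\ge\sqrt{kH}$ with probability at least $n^{-1/4}$. By \eqref{cheb} and independence, this event, the event $D_1\le2dp$ and $\mathcal H$ all occur with probability at least $n^{-1/4}/4\ge n^{-1/2}$. When they do, \eqref{both} and the hypothesis of part ii) rule out a certificate.

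\noindent\textbf{6) Part iii).} We may assume $k\ge2^{12}$, since otherwise the bound is trivial. We follow the second moment method of Salem and Zygmund \cite{salem}. Let $\tau^2=(\log k)/(2k)\le1$ and $Z=\sum_{t\in T}\exp(-\tau\bm\phi_t'\bm\omega)$, so that $\E Z=k\cosh^k\tau$. Distinct Hadamard rows agree in exactly $k/2$ places, and $\cosh2\tau\le\cosh^4\tau$. For $t\ne t'$ it follows that
\[
\E\exp\big(-\tau(\bm\phi_t+\bm\phi_{t'})'\bm\omega\big)=\cosh^{k/2}(2\tau)\le\cosh^{2k}\tau .
\]
The summands of $Z$ thus have nonpositive covariances, and
\[
\frac{\mathrm{Var}\,Z}{(\E Z)^2}\le\frac{k\cosh^k(2\tau)}{k^2\cosh^{2k}\tau}\le\frac{e^{k\tau^2}}k=k^{-1/2}.
\]
Except with probability $4k^{-1/2}$, we have $Z\ge\E Z/2$. Then some $t$ satisfies
\[
-\tau\bm\phi_t'\bm\omega\ge k\log\cosh\tau-\log2\ge\frac{k\tau^2}3-\log2\ge\frac{\log k}{12}.
\]
Equivalently, $-\bm\phi_t'\bm\omega\ge\sqrt{kH}$ with $H=(\log k)/72$. The first such $t$ depends only on $\bm\omega$, so \eqref{cheb} applies to it. By \eqref{both} and the hypothesis of part iii), $\pi\le4k^{-1/2}+n^{-1}+\Delta\le64k^{-1/2}+\Delta$.

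\noindent\textbf{7) Part iv).} Fix $\bm\omega=-\bm\phi_1$, and take $t=1$ and $H=k$ in \eqref{both}. Under the hypothesis of part iv), a certificate can exist only if $\mathcal H$ fails or $D_1>2dp$. This has probability at most $n^{-1}+\Delta$. \hfill$\blacksquare$

\end{document}
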